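# Learning a Shared Predictive Structure with Task-Dependent Regularization Is NP-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

The improved alternating structure optimization (*i*ASO) formulation of Chen, Tang, Liu, and Ye learns a subspace shared by several tasks. It uses one pair of regularization parameters for all tasks, a restriction presented there as a convenience. We ask what happens when the restriction is lifted. For the least squares loss with common inputs, *i*ASO with one pair is known to reduce to an eigenvalue problem. We prove that for **any** two distinct pairs, it is NP-hard to approximate within some constant factor. For pairs at distance Δ in a fixed positive range, the best polynomial-time ratio is 1 + Θ(Δ), unless P = NP. The proof also classifies weighted low-rank approximation with a fixed block pattern of nonnegative weights: every pattern is either solved by singular value decompositions or NP-hard to approximate. In particular, hardness holds for weight matrices of rank two, and for matrices with a single rectangular block of missing entries.

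**Keywords:** Multitask learning; shared predictive structure; weighted low-rank approximation; hardness of approximation

## 1 Introduction

In multilabel classification, one collection of inputs is annotated with many labels, and each label defines a task. Multitask learning (MTL) trains these tasks together so that they can share statistical strength. Ando and Zhang [1] proposed alternating structure optimization (ASO), which draws all predictors toward a common low-dimensional subspace. Chen et al. [2] added a ridge term, obtaining *i*ASO, and derived a convex relaxation that is exact under a singular value gap condition. Ji et al. [3] showed that no relaxation is needed for the least squares loss with common inputs: a generalized eigenvalue problem gives the global optimum.

Both [2] and [3] use the same parameters (α, β) for every task. One may well want to regularize rare and frequent labels differently, and Chen et al. remark that their treatment carries over to task-dependent parameters. Their relaxation does carry over. This leaves open whether the nonconvex problem remains tractable in the setting where it used to be.

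The question is closely related to weighted low-rank approximation (WLRA). Weights of rank one are classically handled by rescaling and a singular value decomposition (SVD). Gillis and Glineur [4] proved NP-hardness for general weights. Razenshteyn et al. [5] gave approximation schemes for weights with $r$ distinct columns, with running time exponential in both $r$ and the target rank, and a conditional $2^{\Omega(r)}$ lower bound. Woodruff and Yasuda [6] obtained efficient algorithms for low-rank weights by allowing outputs that are not of low rank. Lai et al. [7] proved that general quadratic optimization over subspaces is NP-hard. The reductions in [4], [5] store a combinatorial instance in the weights, so they do not apply when there are only two types of columns. To our knowledge, no hardness result was known for any bounded number of types.

In this paper, we show that two types suffice.

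- For any two distinct parameter pairs, least squares *i*ASO with common inputs and binary labels has no polynomial-time approximation scheme unless P = NP. The unavoidable relative error is proportional to the distance between the pairs (Theorem 5.1).
- WLRA with a fixed block pattern of weights is tractable if the pattern splits into independent rank-one pieces. For every other pattern, it is NP-hard to approximate (Theorem 6.1).

The main observation is that the errors of one subspace in two nearby metrics can be made to cancel, leaving a squared commutator. The underlying identity comes from Brockett's double bracket flow [8]. The commutator forces the subspace to be nearly block diagonal, and a small linear term then creates a cut problem at second order, in the spirit of perturbation gadgets [9]. To keep the number of blocks constant, we use the construction of quantum expanders from group representations [10].

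Section 2 sets up the formulation and its tractable cases. Section 3 proves hardness of a block cut problem, and Section 4 converts it into subspace fitting in two metrics. Sections 5 and 6 treat *i*ASO and WLRA, and Section 7 concludes.

**Notations.** For matrices, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ is the Frobenius norm, $\langle A,B\rangle=\operatorname{tr}(A^TB)$, and $[A,B]=AB-BA$. The orthogonal projector onto a subspace $\mathcal T$ is $P_{\mathcal T}$, and $P^\perp=I-P$. A *reflection* is a symmetric matrix whose square is $I$. The constants $c_i$, $\gamma_i$ and those hidden in $O(\cdot)$ are absolute. Exact solvability is understood up to the numerical accuracy of an SVD.

## 2 Multitask Learning with Task-Dependent Parameters

Consider $m$ tasks with common inputs $x_1,\dots,x_n\in\mathbb R^d$ and labels $y_i^\ell\in\{-1,1\}$. Task $\ell$ has parameters $\alpha_\ell>0$ and $\beta_\ell\ge0$. With $\Theta\in\mathbb R^{h\times d}$, the least squares *i*ASO problem is

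$$
(\mathrm F_0)\quad \min_{\{u_\ell,v_\ell\},\ \Theta\Theta^T=I}\ \sum_{\ell=1}^m\Big(\frac1n\sum_{i=1}^n(u_\ell^Tx_i-y_i^\ell)^2+\alpha_\ell\|u_\ell-\Theta^Tv_\ell\|^2+\beta_\ell\|u_\ell\|^2\Big).
$$

The dimension $h$ is part of the input. Setting all $\beta_\ell=0$ gives ASO.

If $\eta_\ell=\beta_\ell/\alpha_\ell>0$, eliminating $v_\ell$ turns the regularizer into $\alpha_\ell\eta_\ell(1+\eta_\ell)u_\ell^T(\eta_\ell I+\Theta^T\Theta)^{-1}u_\ell$. The relaxation of [2] can therefore be applied task by task. To study $\mathrm F_0$ itself, we eliminate $u_\ell$ as well.

Let $C=\frac1n\sum_ix_ix_i^T$ and $b_\ell=\frac1n\sum_iy_i^\ell x_i$. The loss of task $\ell$ is

$$1-2b_\ell^Tu_\ell+u_\ell^TCu_\ell. \tag{1}$$

Assume $C+\beta_\ell I\succ0$, and define

$$\hat u_\ell=(C+\beta_\ell I)^{-1}b_\ell,\qquad K_\ell=\big((C+\beta_\ell I)^{-1}+\alpha_\ell^{-1}I\big)^{-1},\qquad a_\ell=K_\ell^{1/2}\hat u_\ell .$$

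**Lemma 2.1.** *For fixed $\Theta$ with row space $\mathcal S$, the minimum in $\mathrm F_0$ equals*

$$\sum_\ell(1-b_\ell^T\hat u_\ell)+\sum_\ell\big\|P^\perp_{K_\ell^{1/2}\mathcal S}\,a_\ell\big\|^2. \tag{2}$$

*Proof.* Put $z=\Theta^Tv_\ell\in\mathcal S$. The objective of task $\ell$ is

$$1-b_\ell^T\hat u_\ell+(u_\ell-\hat u_\ell)^T(C+\beta_\ell I)(u_\ell-\hat u_\ell)+\alpha_\ell\|u_\ell-z\|^2.$$

The minimum of the last two terms over $u_\ell$ is $\|K_\ell^{1/2}(z-\hat u_\ell)\|^2$. Minimizing over $z$ gives (2). ∎

If the $K_\ell$ are proportional, the subspaces $K_\ell^{1/2}\mathcal S$ coincide, and an SVD of $[a_1,\dots,a_m]$ solves $\mathrm F_0$. This covers common parameters, which is the result of [3]. It also covers arbitrary parameters when $C$ is a multiple of $I$.

For positive parameters, one can always replace each $\alpha_\ell$ and $\beta_\ell$ by the smallest of its kind and solve the resulting problem. Comparing the objectives term by term shows that this approximates $\mathrm F_0$ within

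$$\max\{\alpha_{\max}/\alpha_{\min},\ \beta_{\max}/\beta_{\min}\}. \tag{3}$$

## 3 A Block Cut Problem

We rely on two published results. Write $\operatorname{mc}(G)$ for the size of a maximum cut of a graph $G$.

**Fact A** (PCP theorem and bounded-degree Max-Cut [11], [12], [13]). *There is $\gamma_0>0$ such that, given an integer $k$ and a graph $G$ on $\nu$ vertices with degrees at most three, it is NP-hard to distinguish $\operatorname{mc}(G)\ge k$ (YES) from $\operatorname{mc}(G)\le k-\gamma_0\nu$ (NO).*

**Fact B** (a consequence of Selberg's theorem; see [14, Ch. 4]). *There is $c_0$ with the following property. Let $p$ be prime, and let $\mathrm{SL}_2(\mathbb F_p)$ act orthogonally on a Euclidean space. Every vector $v$, with group average $\bar v$, satisfies*

$$\|v-\bar v\|\le c_0\max_{j=1,2}\|g_jv-v\|,\qquad g_1=\begin{pmatrix}1&1\\0&1\end{pmatrix},\quad g_2=\begin{pmatrix}1&0\\1&1\end{pmatrix}.$$

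### 3.1 Three Test Matrices

We first show that three commutators can force a reflection to encode one number per vertex.

**Lemma 3.1.** *Let $N=p+1\ge8\ln\nu$ with $p$ prime, and let $q=\nu N$. In time polynomial in $\nu$ and $2^N$, one can construct signed permutation matrices $T_1,T_2,T_3$ of order $q$ with two properties. They commute with $\operatorname{diag}(x)\otimes I_N$ for all $x\in\mathbb R^\nu$. Moreover, for every reflection $Q$ of order $q$, some $x\in[-1,1]^\nu$ satisfies*

$$\|Q-\operatorname{diag}(x)\otimes I_N\|_F\le(3c_0+1)\max_j\|[Q,T_j]\|_F+6\sqrt\nu .$$

*Proof.* Let $\pi$ be the permutation representation of $\mathrm{SL}_2(\mathbb F_p)$ on the $N$ points of the projective line. Set $T_j=I_\nu\otimes\pi(g_j)$ for $j=1,2$.

Greedily choose $z_1,\dots,z_\nu\in\{-1,1\}^N$ with pairwise Hamming distance at least $N/4$. This succeeds because, by Hoeffding's inequality, each chosen word excludes at most a fraction $e^{-N/8}\le1/\nu$ of all words. Set $T_3=\bigoplus_i\operatorname{diag}(z_i)$. The first property is immediate.

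Let $\xi=\max_j\|[Q,T_j]\|_F$, and let $\bar Q$ be the average of $Q$ under conjugation by $I_\nu\otimes\pi(g)$. Fact B gives $\|Q-\bar Q\|_F\le c_0\xi$. The action on the projective line is doubly transitive, so

$$\bar Q=Y\otimes(I-\Pi)+Y'\otimes\Pi,\qquad \Pi=\mathbf 1\mathbf 1^T/N,$$

where $\|Y\|,\|Y'\|\le\|\bar Q\|\le1$. Thus $\|Q-Y\otimes I\|_F\le s:=c_0\xi+2\sqrt\nu$.

Put $x_i=Y_{ii}$. Since $\|z_i-z_j\|^2\ge N$ for $i\ne j$,

$$\|(Y-\operatorname{diag}(x))\otimes I\|_F^2\le\sum_{i,j}Y_{ij}^2\|z_i-z_j\|^2=\|[Y\otimes I,T_3]\|_F^2\le(\xi+2s)^2.$$

The triangle inequality gives the claimed bound $\xi+3s$. ∎

### 3.2 The Reduction

Partition matrices of order $d=6q$ into $q\times q$ blocks. A *block reflection* is a reflection $Q=\operatorname{diag}(Q_1,\dots,Q_6)$. For a skew-symmetric $\Omega$ with zero diagonal blocks, define

$$\Omega_Q=\tfrac12(\Omega-Q\Omega Q),\qquad \operatorname{val}(Q)=\|\Omega_Q\|_F^2=\frac12\sum_{a<b}\|Q_a\Omega_{ab}-\Omega_{ab}Q_b\|_F^2 .$$

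The matrix $\Omega_Q$ is the orthogonal projection of $\Omega$ onto the matrices that anticommute with $Q$.

**Theorem 3.1.** *There is $\gamma_1>0$ such that an instance of Fact A can be mapped in polynomial time to such a matrix $\Omega$, with $d=O(\nu\log\nu)$, and a number $t_1$, satisfying the following.*

1. *Every block of $\Omega$ has spectral norm at most one. Every row has at most six nonzero entries, of total absolute value at most four.*
2. *In the YES case, some block reflection of trace zero has $\operatorname{val}(Q)\ge t_1$.*
3. *In the NO case, every block reflection has $\operatorname{val}(Q)\le t_1-\gamma_1d$.*

*Proof.* We will fix absolute constants $\tau\in(0,1/3]$ and $N_0$ at the end. By Bertrand's postulate, Lemma 3.1 applies with $N\ge N_0$ and $N=O(\log\nu)$. Let $\hat G$ be the Kronecker product of the adjacency matrix with $I_N$, so that $\|\hat G\|\le3$. Define

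$$(\Omega_{ab})_{a\in\{1,2,3\},\,b\in\{4,5,6\}}=\begin{pmatrix}I&I&I\\I&T_1&T_2\\I&T_3&I\end{pmatrix},\qquad\Omega_{12}=\tau\hat G,$$

and set the other blocks above the diagonal to zero. Property 1 holds.

Let $\zeta^2=\sum_{a\le3<b}\|Q_a\Omega_{ab}+\Omega_{ab}Q_b\|_F^2$. The nine blocks of $\Omega$ in this sum are orthogonal matrices, so the parallelogram law gives

$$2\operatorname{val}(Q)=36q-\zeta^2+\tau^2\|Q_1\hat G-\hat GQ_2\|_F^2. \tag{4}$$

For $X=\operatorname{diag}(x)\otimes I_N$, we also have

$$\|[X,\hat G]\|_F^2=2N\sum_{\{i,j\}\text{ edge}}(x_i-x_j)^2. \tag{5}$$

By convexity, the maximum of (5) over $[-1,1]^\nu$ is $8N\operatorname{mc}(G)$.

In the YES case, let $x\in\{-1,1\}^\nu$ describe a maximum cut, and take $Q=\operatorname{diag}(X,X,X,-X,-X,-X)$. Then $\zeta=0$, and Property 2 holds with $t_1=18q+4\tau^2Nk$.

Now let $Q$ be any block reflection. The identity blocks give $\|Q_1+Q_b\|_F\le\zeta$ for $b>3$ and $\|Q_a-Q_1\|_F\le2\zeta$ for $a\le3$. Hence $\|[Q_1,T_j]\|_F\le4\zeta$ for all $j$. Applying Lemma 3.1 to $Q_1$ and using (5), we obtain

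$$\|Q_1\hat G-\hat GQ_2\|_F\le z+c_1\zeta,\qquad z=\sqrt{8N\operatorname{mc}(G)}+36\sqrt\nu,$$

where $c_1=24(3c_0+1)+6$. If $\tau c_1\le1/2$, then

$$\tau^2(z+c_1\zeta)^2-\zeta^2\le\frac{\tau^2z^2}{1-\tau^2c_1^2}.$$

Since $\operatorname{mc}(G)\le3\nu/2$, equation (4) yields

$$\operatorname{val}(Q)\le18q+4\tau^2N\operatorname{mc}(G)+O\big(\tau^2(\tau^2+N^{-1/2})q\big).$$

Fix a small rational $\tau$ and a large $N_0$ so that the last term is at most $2\tau^2\gamma_0q$. Property 3 follows with $\gamma_1=\tau^2\gamma_0/3$. ∎

## 4 Fitting a Subspace in Two Metrics

Take $\Omega$ from Theorem 3.1, and put

$$h=d/2,\qquad E=\operatorname{diag}(1,\dots,6)\otimes I_q,\qquad H=[E,\Omega].$$

Commutation with $E$ multiplies block $(a,b)$ by $a-b$, and is therefore self-adjoint for $\langle\cdot,\cdot\rangle$. The matrix $H$ is symmetric, with zero diagonal blocks and absolute row sums at most 20. In particular, $\|H\|\le20$.

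For a subspace $\mathcal T$, let $P_s$ be the projector onto $e^{sE}\mathcal T$. Write $P=P_0$ and $J=2P-I$. The next lemma extracts a squared commutator from two linear functions of projectors.

**Lemma 4.1.** *For every subspace $\mathcal T$ and every $\varepsilon>0$,*

$$e^{-10\varepsilon}\|[E,J]\|_F^2\le\frac4\varepsilon\operatorname{tr}\big(E(P_\varepsilon-P)\big)\le e^{10\varepsilon}\|[E,J]\|_F^2 .$$

*Proof.* Write $P_s=Y(Y^TY)^{-1}Y^T$, where $Y=e^{sE}Y_0$ and $Y_0$ is a basis of $\mathcal T$. Differentiation gives $P_s'=P_s^\perp EP_s+P_sEP_s^\perp$. Hence

$$\operatorname{tr}\big(E(P_\varepsilon-P)\big)=2\int_0^\varepsilon\|P_s^\perp EP_s\|_F^2\,ds .$$

Since $P_s^\perp e^{sE}P=0$ and $P^\perp e^{-sE}P_s=0$,

$$P_s^\perp EP_s=P_s^\perp e^{sE}\,(P^\perp EP)\,e^{-sE}P_s .$$

Thus $\|P_s^\perp EP_s\|_F\le e^{5s}\|P^\perp EP\|_F$. The same bound holds with the two subspaces exchanged. Finally, $\|[E,J]\|_F^2=8\|P^\perp EP\|_F^2$. ∎

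For $0<\varepsilon\le\delta\le1/100$, define

$$\Psi(\mathcal T)=2\delta\langle H,J\rangle-\frac4\varepsilon\operatorname{tr}\big(E(P_\varepsilon-P)\big).$$

**Lemma 4.2.** *There is $c_2$ such that the following statements hold.*

1. *For every subspace $\mathcal T$, some block reflection $Q$ satisfies $\Psi(\mathcal T)\le\delta^2\operatorname{val}(Q)+c_2\delta^3d$.*
2. *For every block reflection $Q$ of trace zero, some $h$-dimensional $\mathcal T$ satisfies $\Psi(\mathcal T)\ge\delta^2\operatorname{val}(Q)-c_2\delta^3d$.*

*Proof.* Both parts use $\operatorname{val}(Q)\le\|\Omega\|_F^2\le16d$.

For the first part, let $t=\|[E,J]\|_F$, and let $\tilde J$ be the block diagonal part of $J$. Then $\|J-\tilde J\|_F\le t$ and $\|\tilde J\|\le1$. Take $Q=\operatorname{sign}(\tilde J)$, with $\operatorname{sign}(0)=1$, and put $Y=J-Q$. We have

$$\|Y\|_F^2=2d-2\operatorname{tr}|\tilde J|\le2d-2\|\tilde J\|_F^2=2\|J-\tilde J\|_F^2\le2t^2 .$$

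The identities $J^2=Q^2=I$ imply $Y+QYQ=-QY^2$. Also, $\langle H,Q\rangle=0$ and $[E,Q]=0$. Therefore,

$$
\begin{aligned}
\langle H,J\rangle&=\tfrac12\langle H-QHQ,Y\rangle+\tfrac12\langle H,Y+QYQ\rangle\\
&=\langle\Omega_Q,[E,J]\rangle-\tfrac12\langle H,QY^2\rangle\\
&\le t\sqrt{\operatorname{val}(Q)}+20t^2 .
\end{aligned}
$$

Lemma 4.1 now gives

$$\Psi(\mathcal T)\le2\delta t\sqrt{\operatorname{val}(Q)}-(1-50\delta)t^2\le\frac{\delta^2\operatorname{val}(Q)}{1-50\delta},$$

which proves the first part.

For the second part, define $B_{ab}=(\Omega_Q)_{ab}/(a-b)$ for $a\ne b$, and $B_{aa}=0$. Then $B$ is symmetric, anticommutes with $Q$, and satisfies $[E,B]=\Omega_Q$. Its blocks have norm at most one, so $\|B\|\le5$. As $Q$ commutes with $B^2$, the matrix

$$J=Q(I-\delta^2B^2)^{1/2}+\delta B$$

is a reflection. Its trace is an integer depending continuously on $\delta$, and hence is zero. So $J$ corresponds to a subspace $\mathcal T$ of dimension $h$.

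Since $\|J-Q-\delta B\|\le25\delta^2$, we have $\|[E,J]-\delta\Omega_Q\|_F\le125\delta^2\sqrt d$. Using Lemma 4.1 and $\langle\Omega,\Omega_Q\rangle=\operatorname{val}(Q)$, we conclude that

$$\Psi(\mathcal T)\ge2\delta\langle\Omega,[E,J]\rangle-e^{10\delta}\|[E,J]\|_F^2\ge\delta^2\operatorname{val}(Q)-O(\delta^3d).\qquad∎$$

Fix a positive rational $\delta\le\min\{1/100,\gamma_1/(4c_2)\}$ for the rest of the paper. Define

$$S_1=I+\tfrac1{12}(E+\varepsilon\delta H),\qquad S_2=I-\tfrac1{12}E .$$

Both matrices are positive definite and diagonally dominant, with norm at most two and at most six nonzero off-diagonal entries per row. Consider

$$(\mathrm F_1)\qquad \Phi^*=\min_{\dim\mathcal T=h}\Phi(\mathcal T),\qquad\Phi(\mathcal T)=\operatorname{tr}(S_1P^\perp)+\operatorname{tr}(S_2P_\varepsilon^\perp).$$

**Theorem 4.1.** *There is $\gamma_2>0$ such that, for every rational $\varepsilon\in(0,\delta]$, one can compute in polynomial time a number $t_2$ with $\Phi^*\le t_2$ in the YES case and $\Phi^*\ge t_2+\gamma_2\varepsilon d$ in the NO case.*

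*Proof.* Since $\operatorname{tr}H=0$ and $\operatorname{tr}P=\operatorname{tr}P_\varepsilon=d/2$, substitution gives

$$\Phi(\mathcal T)=d-\frac{\varepsilon}{48}\Psi(\mathcal T).$$

By Theorem 3.1 and Lemma 4.2, the maximum of $\Psi$ over $h$-dimensional subspaces is at least $\delta^2(t_1-\gamma_1d/4)$ in the YES case. It is at most $\delta^2(t_1-3\gamma_1d/4)$ in the NO case. Take $t_2=d-\varepsilon\delta^2(t_1-\gamma_1d/4)/48$ and $\gamma_2=\delta^2\gamma_1/96$. ∎

## 5 Hardness of *i*ASO

We now realize $\mathrm F_1$ as a multilabel problem with two groups of tasks. Group $g\in\{1,2\}$ uses the pair $(\alpha_g,\beta_g)$. Put

$$\Delta=|\alpha_1-\alpha_2|+|\beta_1-\beta_2|,\qquad k_g(s)=\Big(\frac1{\alpha_g}+\frac1{s+\beta_g}\Big)^{-1},\qquad\psi=\frac12\ln\frac{k_2}{k_1}.$$

The metric of group $g$ in Lemma 2.1 is $K_g=k_g(C)$. We first check that distinct pairs separate these metrics.

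**Lemma 5.1.** *Let both pairs lie in $[1/\rho,\rho]\times[0,\rho]$, and let $\mu=\max_{[1,3]}\psi-\min_{[1,3]}\psi$. Then $\Delta\le L_\rho\,\mu$, where $L_\rho$ depends only on $\rho$.*

*Proof.* For one pair $(\alpha,\beta)$ with function $k$, set $r_j=k(1)/k(j)$ for $j=2,3$. Direct calculation gives

$$\frac{1-r_2}{r_2-r_3}=\frac{3+\beta}{1+\beta},\qquad\frac1\alpha=\frac1{(1-r_2)(1+\beta)(2+\beta)}-\frac1{1+\beta}.$$

These equations express $(\alpha,\beta)$ as a smooth function of $(\ln r_2,\ln r_3)$ near the compact image of the parameter rectangle. That function is Lipschitz on the image. Between the two pairs, $\ln r_j$ changes by $2|\psi(j)-\psi(1)|\le2\mu$. ∎

**Theorem 5.1.** *For every $\rho>1$ there is $\kappa_\rho>0$ with the following property. Fix any two distinct rational pairs in $[1/\rho,\rho]\times[0,\rho]$. On instances in which every task uses one of these pairs, it is NP-hard to approximate the optimal value of $\mathrm F_0$ within*

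$$1+\kappa_\rho\Delta .$$

*If also $\beta_1,\beta_2\ge1/\rho$, the ratio $1+\rho\Delta$ is attainable in polynomial time.*

*Proof.* The last statement follows from (3). For hardness, we first prescribe $C$ and $b_\ell$ in (1), and then produce data that approximate them.

*Choice of $C$.* Take a rational $\varepsilon$ between $\frac12\min\{\delta,\mu/5\}$ and $\min\{\delta,\mu/5\}$. By Lemma 5.1 and $\Delta\le2\rho$, the ratio $\varepsilon/\Delta$ has a positive lower bound depending only on $\rho$. By continuity, there are $s_1,\dots,s_6\in[1,3]$ with

$$\psi(s_a)=\min_{[1,3]}\psi+(a-1)\varepsilon.$$

Set $C=\operatorname{diag}(s_1,\dots,s_6)\otimes I_q$. Then $K_2^{1/2}$ is a scalar multiple of $e^{\varepsilon E}K_1^{1/2}$. Thus $\mathcal T=K_1^{1/2}\mathcal S$ implies $K_2^{1/2}\mathcal S=e^{\varepsilon E}\mathcal T$.

*Choice of $b_\ell$.* Diagonal dominance gives a factorization $S_g=R_gR_g^T$ as follows. For each nonzero entry $s$ in position $(i,j)$ with $i<j$, use the column $\sqrt{|s|}\,(e_i+\operatorname{sign}(s)e_j)$. Use $d$ further columns for the remaining diagonal. There are at most $4d$ columns, and each row has at most seven nonzero entries, each of magnitude at most two.

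Pad $R_g$ with zeros to $m_0$ columns, where $m_0\in[4d,8d)$ is a power of two. Then multiply it on the right by a normalized Hadamard matrix. This preserves $R_gR_g^T$ and makes every entry at most $7/\sqrt d$ in magnitude.

For each column $r$ of $R_g$, create a task in group $g$ with

$$b_\ell=\lambda(C+\beta_gI)K_g^{-1/2}r .$$

Here $\lambda>0$ depends only on $\rho$ and is chosen so that all entries of $b_\ell$ have magnitude at most $1/\sqrt d$. Then $a_\ell=\lambda r$, and there are $m=2m_0<16d$ tasks. By Lemma 2.1, the optimal value is

$$t_0+\lambda^2\Phi^*,\qquad t_0=\sum_\ell(1-b_\ell^T\hat u_\ell).$$

The number $t_0$ is efficiently computable. By Theorem 4.1, the YES and NO cases are separated by $\Gamma=\lambda^2\gamma_2\varepsilon d$.

*Choice of the data.* Fix a small $\xi>0$. For each $j$, use $\lceil1/\xi\rceil$ copies of the input $\sqrt{dC_{jj}}\,e_j$. These inputs have second moment matrix $C$. To realize $b_\ell$, the labels of task $\ell$ on these copies should average to $(b_\ell)_j\sqrt{d/C_{jj}}\in[-1,1]$. Binary labels achieve this within $\xi$. After rounding the inputs to rationals, the resulting $C$ and each $b_\ell$ are within $O(\xi)$ of their prescribed values in norm.

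For fixed $\Theta$, comparison with $u_\ell=v_\ell=0$ shows that the minimizer satisfies $\|u_\ell\|\le2\|b_\ell\|/\lambda_{\min}(C)=O(1)$, both before and after this perturbation. Hence the optimal value changes by $O(\xi m)$. A sufficiently small $\xi$, independent of the graph, makes the change at most $\Gamma/4$.

A gap of $\Gamma/2$ remains, while the optimal value is at most $m<16d$. An approximation within $1+\lambda^2\gamma_2\varepsilon/64$ has additive error at most $\Gamma/4$, and therefore decides the problem in Fact A. ∎

### 5.1 Discussion

The theorem allows the pairs to differ only in α or only in β. It also includes ASO, where $\beta_1=\beta_2=0$. The hard inputs are multiples of coordinate vectors with a well-conditioned second moment matrix. Either equalizing the parameters or whitening these inputs would make the problem solvable by an SVD.

The reduction has $h=O(\nu\log\nu)$. Under the exponential time hypothesis, the problem in Fact A cannot be solved in time $2^{\nu^{1-a}}$ for any fixed $a>0$. This follows, for a suitable $\gamma_0$, from quasilinear PCPs [15] and the linear size of the reductions in [12], [13]. Under that hypothesis, the ratio $1+\kappa_\rho\Delta$ is therefore unattainable even in time $2^{h^{1-a}}$ times a polynomial in the input size.

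## 6 Weighted Low-Rank Approximation

Fix a nonnegative rational matrix $W$, called the *pattern*. An instance of WLRA$(W)$ consists of a rational matrix $A$, a rank bound $h$, a type $f(i)$ for each row, and a type $f'(j)$ for each column. Its value is

$$\inf_{\operatorname{rank}X\le h}\ \sum_{i,j}W_{f(i),f'(j)}(A_{ij}-X_{ij})^2 .$$

We begin with $2\times2$ patterns.

**Lemma 6.1.** *There is $c_3>0$ such that, for every rational $w\in[0,1)$, WLRA with pattern $\begin{pmatrix}1&1\\1&w\end{pmatrix}$ is NP-hard to approximate within $1+c_3(1-w)$.*

*Proof.* Put $z=1-w$, and take $\mathrm F_1$ with $\varepsilon=\delta z$. We use $d$ rows of each type. Columns of the first type are then measured in the Euclidean metric, and those of the second type in the metric $K=\operatorname{diag}(I_d,wI_d)$.

Let $D=e^{\varepsilon(E-6I)}$. The diagonal entries of $D^2$ lie in $[(1+w)/2,1]$, so we can write $D_{jj}^2=\cos^2\theta_j+w\sin^2\theta_j$. Let $V\in\mathbb R^{2d\times d}$ have columns $\cos\theta_j\,e_j+\sin\theta_j\,e_{d+j}$, and complete it to an orthogonal matrix $[V,V_\perp]$. Then $V^TKV=D^2$. Moreover,

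$$Z:=D^{-2}V^TKV_\perp=D^{-2}V^T\big(K-\tfrac{1+w}2I\big)V_\perp$$

satisfies $\|Z\|\le z$. For a constant $\Lambda\ge2$, take the columns of the two types to be

$$A_1=[VS_1^{1/2},\ \Lambda V],\qquad A_2=VD^{-1}S_2^{1/2}.$$

Fitting all columns in the subspace $V\mathcal T$ costs exactly $\Phi(\mathcal T)+\Lambda^2h$.

Conversely, let $X$ have rank at most $h$. Choose $U\in\mathbb R^{2d\times h}$ with orthonormal columns whose span contains the columns of $X$. Write $U=VU_1+V_\perp U_2$ and $\xi=\|U_2\|_F$. Let $\mathcal T$ be an $h$-dimensional subspace containing the range of $U_1+ZU_2$, with projector $P$.

The second-type columns of $X$ have the form $UY$. The matrix $D^{-1}V^TK^{1/2}$ has orthonormal rows. Applying it to their weighted residual gives

$$\|K^{1/2}(A_2-UY)\|_F^2\ge\|S_2^{1/2}-D(U_1+ZU_2)Y\|_F^2\ge\operatorname{tr}(S_2P_\varepsilon^\perp).$$

The first-type columns cost at least

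$$\|A_1\|_F^2-\|U^TA_1\|_F^2=\operatorname{tr}S_1-\|S_1^{1/2}U_1\|_F^2+\Lambda^2(h+\xi^2).$$

Since $P^\perp U_1=-P^\perp ZU_2$, $\|U_1\|\le1$, and $\|S_1\|\le2$, we have

$$\|S_1^{1/2}U_1\|_F\le\sqrt{\operatorname{tr}(S_1P)}+\sqrt2\,z\xi,\qquad\operatorname{tr}(S_1P)\le d .$$

The total cost is therefore at least

$$\Phi(\mathcal T)+\Lambda^2h+(\Lambda^2-2)\xi^2-2\sqrt{2d}\,z\xi\ \ge\ \Phi^*+\Lambda^2h-\frac{2dz^2}{\Lambda^2-2}.$$

Choose an absolute $\Lambda$ with $\Lambda^2-2\ge4/(\gamma_2\delta)$. Theorem 4.1 then leaves a gap of $\gamma_2\delta zd/2$, while the optimal value is at most $(2+\Lambda^2)d$. Finally, the square root of the optimal value is 1-Lipschitz in $A$ for the Frobenius norm. Rounding $A$ to inverse-polynomial accuracy thus preserves half of the gap. ∎

Call $W$ *block rank one* if, after deleting zero rows and columns and permuting the rest, it is a direct sum of entrywise positive rank-one matrices. The same condition appears in the dichotomy of Bulatov and Grohe for partition functions [16].

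**Theorem 6.1.** *If $W$ is block rank one, WLRA$(W)$ is solved by one SVD per block. Otherwise, there is $\kappa_W>0$ such that WLRA$(W)$ is NP-hard to approximate within $1+\kappa_W$.*

*Proof.* Suppose $W$ is block rank one. Within each block, rescaling rows and columns removes the weights, and an SVD gives an optimal fit $U_iV_i^T$ whose factors have $h$ columns. Stacking the $U_i$ and the $V_i$ gives one matrix of rank at most $h$ that attains all these optima.

Otherwise, consider the bipartite graph of positive entries of $W$. Some component is either not complete bipartite, or is complete with rank at least two. In the first case, it contains an induced path with three edges, which gives a $2\times2$ submatrix with exactly one zero. In the second case, it contains a positive nonsingular $2\times2$ submatrix. In either case, after relabeling,

$$W_{11},W_{12},W_{21}>0,\qquad w=\frac{W_{11}W_{22}}{W_{12}W_{21}}\in[0,1).$$

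Use only these row and column types. Rescaling rows and columns preserves rank and produces the pattern of Lemma 6.1. The rescaled data are rounded as in that lemma. ∎

The case $w=0$ is least squares low-rank fitting with one missing rectangular block. For $w>0$, replacing the pattern by the rank-one matrix $(1,\sqrt w)^T(1,\sqrt w)$ gives approximation ratio $w^{-1/2}$. The linear dependence on $1-w$ in Lemma 6.1 is therefore optimal as $w\to1$, unless P = NP. The theorem also shows that approximation schemes such as those of [5] cannot run in time polynomial in the target rank, even with two distinct rows and columns of weights, unless NP ⊆ BPP.

## 7 Conclusion and Future Work

We have shown that common regularization parameters are essential to the exact solvability of least squares *i*ASO with general common inputs. Any second parameter pair makes the problem NP-hard to approximate. Within a fixed positive range, simply equalizing the parameters achieves the best possible order of worst-case relative error. The same reduction determines which fixed weight patterns admit efficient low-rank approximation.

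The hardness constants are small, and we have not determined the exact approximation thresholds. In particular, it remains open whether the problem with one missing block admits any constant-factor approximation. It would also be useful to identify data distributions under which the task-dependent convex relaxation is exact.
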